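# Compact Monotone Linear Complementarity Formulations for Mean Payoff Games and Other Polyhedral Maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Björklund, Svensson, and Vorobyov encoded a bipartite *Mean Payoff Game* (MPG) without zero-weight cycles as a *Linear Complementarity Problem* (LCP) that is, in general, not monotone. We show that its solution is a linear image of the solutions of a polynomial-size LCP with a *skew-symmetric* matrix. This matrix depends only on the graph. The real edge weights, and a bound on them, enter linearly in the right-hand side. The construction uses the recent polynomial algorithm for MPGs as a subroutine.

The result follows from a characterization of monotone LCP formulations. A positively homogeneous polyhedral map with nonempty bounded values has one of polynomial size exactly when its graph is closed, it satisfies a linear growth bound, and a small Boolean circuit can describe it by linear inequalities on each cell of a hyperplane arrangement. For continuous single-valued maps, a circuit evaluating the map suffices, and the matrix is positive definite. We also prove exponential lower bounds for Z-matrix formulations of MPG values, for triangular P-matrix formulations of stochastic game values, and for monotone formulations of the convex hull of solutions when zero-weight cycles are allowed.

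## 1 Introduction

An MPG is played on a finite directed graph $G=(V,E)$ without sinks, with edge weights $w$ and $V=V_{\max}\cup V_{\min}$. The owner of the current vertex chooses the next edge, and Min pays Max the long-run average weight. Both players have optimal positional strategies [9]. For bipartite $G$, Björklund, Svensson, and Vorobyov [4] let Max retreat to a sink of value $0$ and Min to a sink of value $M$. They obtain the system

$$
x_i=\max\Big(0,\max_{(i,j)\in E}(w_{ij}+x_j)\Big)\ \ (i\in V_{\max}),\qquad
x_i=\min\Big(M,\min_{(i,j)\in E}(w_{ij}+x_j)\Big)\ \ (i\in V_{\min}). \tag{1}
$$

They call it $LCP(G)$ and read the winners off its solution, assuming that $M$ is large and no cycle has weight zero. They also bring it to the standard form

$$
z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0, \tag{2}
$$

where $A$ depends only on the graph and $q$ is linear in $(w,M)$. We write $\mathrm{SOL}(A,q)$ for the solution set of (2).

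Their matrix is not a P-matrix, and in general it is not positive semidefinite (PSD), triangular, or a Z-matrix. They ask whether tractable matrices can arise from games, and whether a convex target can replace the nonconvex complementarity function. We study these questions with auxiliary variables allowed. We keep the essential feature of their reduction: *one matrix serves all real weights, and the weights enter linearly.*

Earlier reductions are of the following kinds. 1) Discounted and simple stochastic games give P-matrix LCPs [12, 15], whose distance from monotonicity can be exponential [13]. 2) Games give linear programs with exponentially long coefficients [23], and semidefinite feasibility problems [5]. 3) MPGs are now known to be polynomially solvable [21, 6], and every polynomial algorithm can be simulated by linear programs [2]. Those programs receive the *binary digits* of the input, and they change with the precision.

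**Theorem 1.1** *From a bipartite game graph $G$ one can compute, in polynomial time, a skew-symmetric rational matrix $A$ and rational matrices $Q,C$ with the following property. For all real weights $w$ and all $M>0$ with $M\ge\max_e|w_e|$,*
$$C\cdot \mathrm{SOL}\big(A,\,Q(w,M)\big)=\{x:\ x^-\le x\le x^+\},$$
*where $x^-$ and $x^+$ are the least and the greatest solution of $LCP(G)$. If no cycle has weight zero, this set consists of the unique solution of $LCP(G)$.*

For skew-symmetric $A$, a solvable system (2) describes the optimal face of the linear program $\min\{q^Tz: Az+q\ge0,\ z\ge0\}$. So $LCP(G)$ is solved by a single linear program whose constraint matrix depends only on $G$.

Our main result, Theorem 2.1, is more general. It determines, up to a polynomial, the size of the smallest PSD formulation of any map with nonempty bounded values. Theorem 2.2 does the same for positive definite formulations. Both theorems convert algorithms into formulations. They do not give a new algorithm for games, and the polynomials involved are large.

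The closest earlier work is [25]. It constructs polynomial-size $(\max,+,-)$-circuits for the tropical permanent and for support functions of matching and other polytopes, answering questions from [14]. Section 3 is a simulation of Boolean computation of this general kind, and we claim no priority for the idea. Such circuits are LCPs with triangular P-matrices. They compute only continuous functions, so they cannot represent the solution of (1). We show that they also need exponential bit size for the values of stochastic games. The new ingredients here are a feedback block that divides by a computed integer, constraints that remain valid across discontinuities, and a saddle point construction that switches these constraints on and off inside one monotone LCP.

We borrow the decomposition of Frank and Tardos [11], digit extraction [3], the use of medians to remove local failures [19], implicit networks [8], and the splitting of a network into two convex ones [26].

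**Outline.** Section 2 states the general theorems. Section 3 builds their common tool, and Sections 4 and 5 prove them. Section 6 applies them to games. Section 7 contains the lower bounds, and Section 8 draws consequences for P-matrices and for combinatorial optimization.

## 2 Representing Polyhedral Maps as Linear Complementarity Problems

**Notational Conventions.** The norm $\|\cdot\|$ is the maximum norm. Inequalities, absolute values, and $a_+=\max(a,0)$ apply entrywise. The *size* of rational data is their total binary length. The size of a Boolean circuit counts inputs, gates, and outputs. □

Let $\Phi$ assign a set $\Phi(u)\subseteq\mathbb R^m$ to each $u\in\mathbb R^n$. A *formulation* of $\Phi$ is a triple $(A,Q,C)$ of rational matrices with
$$\Phi(u)=C\cdot\mathrm{SOL}(A,Qu)\qquad\text{for all }u\in\mathbb R^n.$$
Its *order* is that of $A$. It is *monotone* if $A$ is PSD, not necessarily symmetric.

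Fix an integer $H\ge1$. A vector $c\in\mathbb Z^n$ is *small* if $\|c\|\le H$. Write $u\sim u'$ if $c\cdot u$ and $c\cdot u'$ have the same sign in $\{-1,0,1\}$ for every small $c$. The equivalence classes are the *cells*. Write $u'\preceq u$ if, for every small $c$, the number $c\cdot u'$ is zero or has the sign of $c\cdot u$. In that case the segment from $u$ to $u'$, except possibly $u'$, lies in the cell of $u$. Put
$$\varepsilon=\frac1{2nH},\qquad D=2^{n^2}(4nH)^n,\qquad B=2nHD .$$
An integer vector is *short* if its norm is at most $B^n$. Short vectors have $\mathrm{poly}(n,\log H)$ bits.

Call $\Phi$ *$H$-regular* if its values are nonempty, its graph is closed, and $\|x\|\le H\|u\|$ whenever $x\in\Phi(u)$. A *describer* for $\Phi$ is a Boolean circuit that maps each short vector $\bar u$ to an integer matrix $E(\bar u)$, of a fixed format, such that
$$
\Phi(u)=\{x:\ E(\bar u)\,(u,x,\xi)\ge0\ \text{ for some }\xi\}\qquad\text{for all }u\sim\bar u. \tag{3}
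$$
Thus a describer may perform any computation and choose a different linear system in each of the exponentially many cells.

**Theorem 2.1**

1. *Given $H$ and a describer of size $S$ for an $H$-regular map $\Phi$, one can compute a monotone formulation of $\Phi$ in time $\mathrm{poly}(n,\log H,S)$. One can also compute a skew-symmetric $A$, and $Q,C,q^0$, such that $\Phi(u)=C\cdot\mathrm{SOL}(A,Qu+tq^0)$ whenever $t>0$ and $t\ge\|u\|$.*
2. *Conversely, let $\Phi$ have nonempty bounded values and a monotone formulation of size $S$. Then, for some $H\le2^{\mathrm{poly}(S)}$, it is $H$-regular and has a describer of size $\mathrm{poly}(S)$.*

**Theorem 2.2**

1. *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and linear on every cell. Given $H$ and a circuit of size $S$ mapping each short vector $\bar u$ to the rational vector $f(\bar u)$, one can compute a formulation of $f$ in time $\mathrm{poly}(n,\log H,S)$. Its matrix is positive definite, and strictly diagonally dominant by rows and by columns.*
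2. *Conversely, a map with a positive definite formulation of size $S$ is such a function, with $\log H$ and circuit size polynomial in $S$.*

We use three standard facts.

**(F1)** [17, Proposition 1.39] Given $\alpha\in\mathbb Q^n$, one can find in polynomial time an integer $1\le d\le D$ and $p\in\mathbb Z^n$ with $\|d\alpha-p\|\le\varepsilon/2$.

**(F2)** [24, Theorem 10.5] Let $E$ be a rational matrix of size at most $S$. If $E\xi\ge b$, and the system $E\xi'\ge b'$ is solvable, then it has a solution with $\|\xi-\xi'\|\le 2^{\mathrm{poly}(S)}\|b-b'\|$. In particular, it has one of norm at most $2^{\mathrm{poly}(S)}\|b'\|$.

**(F3)** [16], [7, Theorem 3.1.7] A solvable rational LCP with a PSD matrix can be solved in polynomial time. If $\bar z$ is one solution, the solution set consists of all $z\ge0$ with $Az+q\ge0$, $q^T(z-\bar z)=0$, and $(A+A^T)(z-\bar z)=0$.

## 3 Locating the Parameter

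### 3.1 Chains

Let $v\ne0$ and $\rho=\|v\|$. A *step* from $v$ consists of an integer $1\le d\le D$ and $p\in\mathbb Z^n$ such that
$$v'=dv-\rho p\qquad\text{satisfies}\qquad\|v'\|\le\varepsilon\rho .$$
Then $\|p\|\le d$. If $v_i\in\{0,\pm\rho\}$, then $v'_i/\rho$ is an integer of absolute value less than one, so $v_i'=0$. Hence $v'$ has strictly smaller support than $v$.

A *chain* for $u$ is a sequence of steps $(d_j,p^j)$ from $v^j$ to $v^{j+1}$, for $j=1,\dots,k$, with $v^1=u$. Its length $k$ is at most $n$. It is *complete* if $v^{k+1}=0$. Put $\rho_j=\|v^j\|$, $\Delta_j=d_1\cdots d_j$, and
$$
u^k=u-\frac{v^{k+1}}{\Delta_k}=\sum_{j\le k}\frac{\rho_j}{\Delta_j}\,p^j,\qquad \bar u^k=\sum_{j\le k}B^{k-j}p^j. \tag{4}
$$
The vector $\bar u^k$ is short and depends only on $p^1,\dots,p^k$.

**Lemma 3.1** *For every chain, $\bar u^k\sim u^k$ and $u^k\preceq u$.*

**Proof.** Let $c$ be small. If $c\cdot p^j=0$ for all $j\le k$, then $c\cdot u^k=c\cdot\bar u^k=0$. Otherwise let $j$ be the first index with $c\cdot p^j\ne0$, so that $|c\cdot p^j|\ge1$. We have
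$$\Delta_j\,c\cdot u=\rho_j\,c\cdot p^j+c\cdot v^{j+1},\qquad |c\cdot v^{j+1}|\le nH\varepsilon\rho_j=\rho_j/2 .$$
If $k=j$, then $\Delta_j\,c\cdot u^k=\rho_j\,c\cdot p^j$. If $k>j$, then $\Delta_j\,c\cdot u^k$ differs from $\Delta_j\,c\cdot u$ by at most $nH\rho_{k+1}\le\varepsilon\rho_j/2$. So $c\cdot u$ and $c\cdot u^k$ have the sign of $c\cdot p^j$. The same holds for $c\cdot\bar u^k$, because $|c\cdot p^i|\le B/2$ for every $i$. □

### 3.2 Nets

A *net* is a system
$$y=(Ny+Pu)_+$$
with rational $N,P$, where $|N|$ has spectral radius less than one. Put $\xi=(I-|N|)^{-1}\mathbf 1\ge\mathbf 1$. Since $|N|\xi<\xi$, the right-hand side is a contraction in the maximum norm weighted by $\xi$. So there is a unique solution $y(u)$, and $y(u)\le(I-|N|)^{-1}|P|\,|u|$.

A net *computes* the fixed linear combinations of the coordinates of $y(u)$. Our nets always contain the coordinates $(\pm u_i)_+$. We enlarge them by appending blocks that depend on themselves and on earlier coordinates. This keeps $|N|$ block triangular. We store each intermediate quantity $g$ in two coordinates $(\pm g)_+$. In this way we can form linear combinations, maxima, minima, and absolute values, with polynomial growth of size.

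A bit $\beta$ is *held at scale* $\sigma\ge0$ if the net computes $\beta\sigma$. Integers are held as differences of two binary numbers. The following rules apply.

1. At a common scale $\sigma$, conjunction is $\min$ and negation is subtraction from $\sigma$. Hence Boolean circuits can be evaluated. These operations keep arbitrary signals from $[0,\sigma]$ inside $[0,\sigma]$.
2. If $0\le\sigma'\le\sigma$, then $\beta\sigma'=\min(\beta\sigma,\sigma')$. Hence the scale can be lowered.
3. If $|g|\le\sigma$, then $\beta g=\max(-\beta\sigma,\min(g,\beta\sigma))$. Hence $g$ can be multiplied by an integer held at scale $\sigma$.

**Lemma 3.2** *From a net one can compute a system of linear inequalities in $Y=(Y^+,Y^-)\ge0$, with right-hand sides linear in $u$, whose solution set $\mathcal Y(u)$ has a least element $Y^*$. Writing $\hat Y=Y^+-Y^-$, we have $\hat Y^*=y(u)$ and $\mathbf 1^TY^*\ge\|u\|$.*

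**Proof.** Write $N=N^+-N^-$ with $N^++N^-=|N|$, and put
$$\Psi(Y)=\Big(\max\big(N^+Y^++N^-Y^-+Pu,\ N^-Y^++N^+Y^-\big),\ \ N^-Y^++N^+Y^-\Big).$$
Let $\mathcal Y(u)=\{Y\ge0:Y\ge\Psi(Y)\}$. The map $\Psi$ is order preserving and contracts the norm weighted by $(\xi,\xi)$. Also $\Psi(0)\ge0$. Its fixed point $Y^*$ is therefore nonnegative, and iteration shows that $Y\ge Y^*$ for all $Y\in\mathcal Y(u)$. Subtracting the two halves of the fixed point equation gives $\hat Y^*=(N\hat Y^*+Pu)_+$. Finally, $\mathbf 1^TY^*\ge\mathbf 1^Ty(u)\ge\|u\|$. □

### 3.3 The Locator

Let $L$ be the least integer with $2^{2-L}\le\varepsilon/(2D)$. Fix a rational *threshold* $0<\theta\le2^{-L}$. The *locator* is a net with $n$ rounds. Round $k$ receives $v=v^k$, where $v^1=u$. It computes $\rho=\rho_k=\|v\|$ and proceeds as follows.

1. For each coordinate $i$, put $a_0=(v_i+\rho)/2$, and for $s=1,\dots,L$ put
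$$g_s=2a_{s-1}-\rho,\qquad b_s=\min\big(\rho,(g_s/\theta-\rho)_+\big),\qquad a_s=2a_{s-1}-b_s .$$
The *margin* of this comparison is $\max(0,\ \theta\rho-g_s,\ g_s-2\theta\rho)$. If it is positive, then $b_s=\beta_s\rho$ for a bit $\beta_s$.
2. Regard the $b_s$ as bits held at scale $\rho$, encoding $\alpha_i=-1+2\sum_s\beta_s2^{-s}$. Evaluate a circuit for (F1) on $\alpha$, obtaining $(d_k,p^k)$.
3. Output $v^{k+1}=d_kv-\rho p^k$, using Rule 3.

Let $\mu_k$ be the minimum of $\rho_1,\dots,\rho_k$ and of all margins in rounds $1,\dots,k$. The net computes $\mu_k$. For every input, all signals representing bits in round $k$ lie in $[0,\rho_k]$. If $v^k=0$, then all later vectors $v^j$ vanish too.

**Lemma 3.3** *If $\mu_k>0$, then rounds $1,\dots,k$ produce a chain for $u$, with $(d_j,p^j)$ held at scale $\rho_j$.*

**Proof.** Consider one of these rounds and one coordinate. We claim that $0\le a_s\le(1+2^s\theta)\rho$. This holds for $s=0$. If $\beta_s=0$, then $a_s=2a_{s-1}=g_s+\rho<(1+\theta)\rho$. If $\beta_s=1$, then $a_s=g_s>0$, and the upper bound follows from the one for $a_{s-1}$.

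Thus $0\le a_L\le2\rho$. Since $a_L=2^L(a_0-\rho\sum_s\beta_s2^{-s})$, we obtain $\|\alpha-v/\rho\|\le2^{2-L}$. Therefore $\|dv/\rho-p\|\le\varepsilon/2+D2^{2-L}\le\varepsilon$. □

Call $\theta$ *good for $u$* if all margins are positive in every round with $\rho_k>0$. A good threshold produces a complete chain, which is empty when $u=0$. Put
$$T=2^{L+1}(2D)^n,\qquad W=n(nT)^n,\qquad \theta_j=2^{-L}(4W^2)^{-j}\quad(j=1,\dots,2n^2+1).$$
These numbers have $\mathrm{poly}(n,\log H)$ bits.

**Lemma 3.4** *For every real $u$, at most $n^2$ of the thresholds $\theta_j$ are not good.*

**Proof.** Let $\Lambda$ be the set of nonzero numbers $|a\cdot u|$ with $a\in\mathbb Z^n$ and $\|a\|\le T$.

There are no $\lambda_0,\dots,\lambda_n\in\Lambda$ with $\lambda_{i+1}>W\lambda_i$ for all $i$. Indeed, by Cramer's rule the corresponding $n+1$ vectors satisfy a nontrivial integer relation with coefficients of absolute value at most $(nT)^n$. After multiplication by $u$, the nonzero term with the largest index would exceed the sum of the others.

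Consequently, a greedy choice covers $\Lambda$ by at most $n$ intervals $[\lambda,W\lambda]$. The ratios of elements of $\Lambda$ lie in at most $n^2$ intervals of the form $[\kappa/W,\kappa W]$. Each of these meets at most one interval $[\theta_j,2\theta_j]$.

Suppose $\theta_j$ is not good. Take its first comparison with zero margin in a round with $\rho_k>0$. All earlier comparisons produced exact bits. By induction, each coordinate of $v^k$, and hence $\rho_k$, equals $a\cdot u$ for an integer vector with $\|a\|_1\le(2D)^{k-1}$. Moreover, $g_s=2^{s-1}(v^k_i+\rho_k)-h\rho_k$ for an integer $0\le h\le2^s$. Since $g_s/\rho_k\in[\theta_j,2\theta_j]$, both $g_s$ and $\rho_k$ belong to $\Lambda$. So $[\theta_j,2\theta_j]$ meets one of the $n^2$ intervals. □

In particular, every cell contains a short vector. From now on we run the $2n^2+1$ locators side by side and call them *copies*.

## 4 Continuous Maps Generate Positive Definite LCPs

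**Proof of Theorem 2.2.** We treat each coordinate of $f$ separately. Let $\ell$ be a linear form agreeing with $f$ on the cell of $u$. By continuity, $f(u')=\ell(u')$ for all $u'\preceq u$. Take a complete chain and put $\bar u^0=0$. Since $p^j=\bar u^j-B\bar u^{j-1}$, Lemma 3.1 and (4) give
$$
f(u)=\sum_j\rho_j\gamma_j,\qquad \gamma_j=\frac{f(\bar u^j)-Bf(\bar u^{j-1})}{\Delta_j}. \tag{5}
$$
A circuit of polynomial size computes the rational number $\gamma_j$ from the first $j$ steps. By Rules 1 and 2, a good copy holds its digits at scale $\rho_j$.

To multiply $\rho=\rho_j$ by $\gamma_j$ we must divide by a number that depends on $u$. Let $b$ bound the length of the denominator. By shifting digits, the circuit can write
$$\gamma_j=\frac{a}{2^b(1+\sigma)},\qquad a\in\mathbb Z,\qquad \sigma=\sum_{s=1}^b\beta_s2^{-s}.$$
Append the feedback block
$$
h_s=\Big(\beta_s\rho-\sum_{i=1}^b2^{-i}h_i\Big)_+\qquad(s=1,\dots,b). \tag{6}
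$$
The absolute value of its matrix has spectral radius $1-2^{-b}$, so we still have a net. Substitution shows that its solution is $h_s=\beta_s\rho/(1+\sigma)$. Hence the net computes
$$\rho-\sum_i2^{-i}h_i=\rho/(1+\sigma)\in[0,\rho].$$
Rule 3 multiplies this by $a$, and a constant factor $2^{-b}$ gives $\rho_j\gamma_j$. A round with $\rho_j=0$ contributes zero.

Thus every good copy computes (5). By Lemma 3.4, the median over all copies equals $f(u)$. A sorting network of maxima and minima computes this median.

The resulting net is the problem (2) with matrix $I-N$ and vector $-Pu$. Put $\xi=(I-|N|)^{-1}\mathbf 1$ and $\zeta=(I-|N|^T)^{-1}\mathbf 1$. Rescale the variables by $\xi$ and the rows by $\zeta$, obtaining
$$A=\mathrm{diag}(\zeta)\,(I-N)\,\mathrm{diag}(\xi).$$
The equations for $\xi$ and $\zeta$ show that $A$ has a positive diagonal and is strictly dominant by rows and by columns. So $A+A^T$ is positive definite. All data have polynomial size.

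For the converse, a positive definite LCP has a unique solution, continuous in $q$ [7]. By Cramer's rule, the feasibility of each complementary basis is decided by the signs of integer forms in $u$ with polynomially long coefficients. For a suitable $H$, one basis therefore serves an entire cell. Evaluation takes polynomial time by (F3). □

**Remark.** By Lemma 3.2, $f(u)$ is also a linear image of the unique minimizer of the *fixed* objective $\mathbf 1^TY$ over $\mathcal Y(u)$. □

## 5 Maps with Jumps Generate PSD LCPs

The identity (5) fails for discontinuous maps. A tiny residual can then decide a large jump. We replace the identity by constraints on the unknown $x$. Every constraint that is switched on will be valid, and at least one will be exact.

Let $\Phi$ be $H$-regular with a describer of size $S$. By (3), $\Phi(\lambda u)=\lambda\Phi(u)$ for $\lambda>0$.

**Lemma 5.1** *One can compute an integer $K\le2^{\mathrm{poly}(S)}$ with the following property. If $u'\preceq u$ and $x\in\Phi(u)$, then some $x'\in\Phi(u')$ satisfies $\|x-x'\|\le K\|u-u'\|$.*

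**Proof.** Choose a short $\bar u\sim u$. Let $\mathcal K$ be the projection of the cone $\{E(\bar u)(\tilde u,\tilde x,\xi)\ge0\}$ onto $(\tilde u,\tilde x)$. It is closed and convex, and over the cell of $u$ it coincides with the graph of $\Phi$.

Let $\tilde u$ tend to $u'$ along the segment from $u$. The sets $\Phi(\tilde u)$ are nonempty and uniformly bounded, so $\mathcal K$ contains a point over $u'$. By (F2), it contains a point $(u',x')$ with $\|x-x'\|\le K\|u-u'\|$, where $K$ depends only on $S$.

The segment from $(u,x)$ to $(u',x')$ lies in $\mathcal K$. Except possibly for its last point, it lies over the cell of $u$, and hence in the graph. The graph is closed, so $x'\in\Phi(u')$. □

We prove part 1 of Theorem 2.1 in three stages.

**Stage One: Valid Local Constraints.** Require $\|x\|\le H\|u\|$. In addition, for every copy and every round $k$ with $\mu_k>0$, require the existence of $e$ and $\xi$ with
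$$
\|e\|\le K\rho_{k+1},\qquad E(\bar u^k)\,\big(\Delta_ku-v^{k+1},\ \Delta_kx-e,\ \xi\big)\ge0. \tag{7}
$$
Here $\rho_{k+1}=\|v^{k+1}\|$, also for $k=n$.

By Lemmas 3.3 and 3.1, $\Delta_ku-v^{k+1}=\Delta_ku^k\sim\bar u^k$. Thus (7) says precisely that $x$ is within distance
$$K\rho_{k+1}/\Delta_k=K\|u-u^k\|$$
of $\Phi(u^k)$. By Lemma 5.1, every $x\in\Phi(u)$ satisfies all these requirements.

Conversely, if $u\ne0$, then some copy produces a complete chain. Its last constraint says that $x\in\Phi(u)$. If $u=0$, the norm bound forces $x=0$, and $\Phi(0)=\{0\}$. So the requirements define exactly $\Phi(u)$.

**Stage Two: Fixing the Coefficients.** The matrix inequality in (7) has the form $E'Z\ge0$, where $Z=(u,v^{k+1},x,e,\xi)$. The integer matrix $E'$ is computed from the first $k$ steps by a circuit of polynomial size.

Since $\mu_k\le\rho_j$ for $j\le k$, we can lower the digits of these steps to scale $\mu_k$ and evaluate that circuit there. For each digit $\beta$ of $E'$, the net then computes $\beta\mu_k$ and $(1-\beta)\mu_k$. If $\mu_k=0$, both signals are zero by Rules 1 and 2, whatever happened in the locator.

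For each digit $\beta$ of an entry in column $j$, introduce a variable $Z_\beta$ and the conditions
$$\beta\mu_k>0\ \Rightarrow\ Z_\beta=Z_j,\qquad\qquad(1-\beta)\mu_k>0\ \Rightarrow\ Z_\beta=0 .$$
In each row of $E'Z\ge0$, expand the entries in binary and replace each product $\beta Z_j$ by $Z_\beta$. Impose the resulting inequalities, and $\|e\|\le K\rho_{k+1}$, unconditionally. When $\mu_k>0$, this is equivalent to (7). When $\mu_k=0$, it is satisfied by setting all new variables to zero.

Collect the unknowns of all copies and rounds, including $x$, in a vector $X$. Write equations as pairs of inequalities. We obtain a net $y(u)$ and a system with *fixed* coefficients,
$$
A_0X\ge B_0\,y(u),\qquad\qquad c_i\cdot y(u)>0\ \Rightarrow\ a_i\cdot X\ge b_i\cdot y(u)\quad\text{for each }i. \tag{8}
$$
It has polynomial size, each $c_i\cdot y(u)$ is nonnegative, and its solutions project onto $\Phi(u)$.

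Given $x\in\Phi(u)$, apply (F2) to the active inequalities together with the equations fixing $x$. Both $\|x\|$ and $\|y(u)\|$ are bounded by exponentially large multiples of $\|u\|$. We can therefore compute an integer $K_1$ of polynomial length such that every $x\in\Phi(u)$ extends to a solution $X$ of (8) with
$$
\big(b_i\cdot y(u)-a_i\cdot X\big)_+\le K_1\|u\|\qquad\text{for all }i. \tag{9}
$$

**Stage Three: Switching by a Saddle Point.** We use two independent copies of the polyhedron $\mathcal Y(u)$ from Lemma 3.2. A minimizer chooses $(Y,X,\sigma)$ subject to
$$Y\in\mathcal Y(u),\qquad A_0X\ge B_0\hat Y,\qquad \sigma_i\ge0,\qquad \sigma_i\ge b_i\cdot\hat Y-a_i\cdot X .$$
A maximizer chooses $Y'\in\mathcal Y(u)$. With $K_2=1+K_1\sum_i\|c_i\|$, the payoff is
$$
\varphi(\mathbf 1^TY)+\sum_i\sigma_i\,(c_i\cdot\hat Y')-K_2\,\varphi(\mathbf 1^TY'). \tag{10}
$$
Here either $\varphi(s)=s^2/2$, or $\varphi(s)=ts$ with $t>0$ and $t\ge\|u\|$.

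**Lemma 5.2** *The $x$-components of the saddle points of (10) form exactly $\Phi(u)$.*

**Proof.** Suppose first that $Y'=Y^*$. The first term of (10) is least exactly when $Y=Y^*$. The second term is nonnegative. It vanishes exactly when $\sigma_i=0$ for all $i$ with $c_i\cdot y(u)>0$. Since (8) is solvable, both minima can be attained together. So the best replies to $Y^*$ are exactly the choices attaining both, and each of them has $x\in\Phi(u)$.

Next let $x\in\Phi(u)$. Take $Y=Y^*$, take $X$ as in (9), and let $\sigma_i$ be the left-hand side of (9). This is a best reply to $Y^*$. Any other choice of the maximizer has the form $Y'=Y^*+\delta$ with $0\ne\delta\ge0$. Put
$$\eta=\varphi(\mathbf 1^TY')-\varphi(\mathbf 1^TY^*).$$
For both choices of $\varphi$ we have $\eta>0$ and $\eta\ge\|u\|\,\mathbf 1^T\delta$. In the quadratic case this uses $\mathbf 1^TY^*\ge\|u\|$. By (9), the deviation raises the second term of (10) by at most
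$$(K_2-1)\,\|u\|\,\mathbf 1^T\delta\le(K_2-1)\eta .$$
It lowers the third term by $K_2\eta$. Thus $Y^*$ is the *unique* best reply, and we have a saddle point with the prescribed $x$.

Saddle points are interchangeable. So the maximizer's choice in any saddle point is a best reply to the choice just constructed, and hence equals $Y^*$. The first paragraph now shows that $x\in\Phi(u)$ at every saddle point. □

Split $X$ into two nonnegative parts, and let $U\ge0$ collect the minimizer's variables. The constraints become $P_1U\ge R_1u$ and $P_2Y'\ge R_2u$. For quadratic $\varphi$, the payoff is
$$\tfrac12U^TS_1U+U^TJY'-\tfrac12Y'^TS_2Y',$$
with $S_1,S_2$ symmetric and PSD. The Karush–Kuhn–Tucker conditions of the two players are necessary and sufficient for a saddle point. With multipliers $\pi_1,\pi_2$ and $z=(U,Y',\pi_1,\pi_2)$, they form the problem (2) with
$$
A=\begin{pmatrix}S_1&J&-P_1^T&0\\-J^T&S_2&0&-P_2^T\\P_1&0&0&0\\0&P_2&0&0\end{pmatrix},\qquad
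q=\begin{pmatrix}0\\0\\-R_1u\\-R_2u\end{pmatrix}.
$$
This matrix is PSD. For linear $\varphi$ we have $S_1=S_2=0$, so $A$ is skew-symmetric, and the first two blocks of $q$ are fixed multiples of $t$. This proves part 1.

**Proof of Theorem 2.1, part 2.** The graph of $\Phi$ is a finite union of polyhedral cones, so it is closed. The set $\Phi(0)$ is a bounded cone, so it equals $\{0\}$. Each complementary system is solvable at $u=0$. Applying (F2) to it gives $\|x\|\le2^{\mathrm{poly}(S)}\|u\|$ for $x\in\Phi(u)$.

Let $I(u)$ be the set of indices $i$ such that $z_i>0$ in some solution. For two solutions $z,z'$, the inequality $(z-z')^TA(z-z')\ge0$ forces $z^T(Az'+Qu)=0$. Hence $\mathrm{SOL}(A,Qu)$ is the set of feasible $z$ with
$$
(Az+Qu)_i=0\quad(i\in I(u)),\qquad z_i=0\quad(i\notin I(u)). \tag{11}
$$

Project any complementary cone onto the coordinates $(u,z_i)$. The projection is defined by inequalities with polynomially long integer coefficients [24, §10.2]. Eliminating the single variable $z_i>0$ shows that membership of $i$ in $I(u)$ depends only on the signs of such forms in $u$. So $I(u)$ is constant on cells for some $H\le2^{\mathrm{poly}(S)}$.

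By (F3) and linear programming, $I(\bar u)$ is computable in polynomial time. The describer outputs the feasibility conditions, (11), and $x=Cz$, with denominators cleared. □

## 6 MPGs Generate Skew-Symmetric LCPs

We use the theorem of [21, Theorem 11], also proved in [6, Theorem 1]: *the values of an MPG with integer weights in binary can be computed in deterministic polynomial time.*

**Proof of Theorem 1.1.** Put $u=(w,M)$, allowing all real values for now. Write (1) as $x=\Gamma(x)$.

*Extreme solutions.* The map $\Gamma$ preserves order. Consider the box with Max coordinates in $[0,2\|u\|]$ and Min coordinates in $[-\|u\|,M]$. Since $G$ is bipartite, $\Gamma$ maps this box into itself, and $\Gamma^2$ maps everything into it. By Tarski's theorem there are least and greatest solutions $x^-(u)$ and $x^+(u)$. Moreover, $x\le\Gamma(x)$ implies $x\le x^+(u)$.

Let $\Phi(u)=\{x:x^-(u)\le x\le x^+(u)\}$. Limits of solutions are solutions, and solutions are locally bounded. Hence $\Phi$ has a closed graph and is $3$-regular. We take $H=3$.

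*Linear forms on cells.* Call an edge or a retreat *tight* if it attains the maximum or minimum in (1). At $x^+(u)$, every vertex is joined to a sink by an undirected path of tight edges. Otherwise we could raise all vertices that are not so joined by a small common amount and obtain a larger solution.

A spanning forest of tight edges rooted at the sinks expresses $x^+(u)$ as $\ell(u)$, where the coordinates of $\ell$ are forms with coefficients $0,\pm1$. The slacks of $\ell(\cdot)$ are forms with coefficients of absolute value at most $3$. Therefore $\ell(u')$ solves (1) for every $u'\sim u$.

Let $\ell'$ be a forest expression for $x^+(u')$. By the same argument $\ell'(u)$ is a solution at $u$, so $\ell'(u)\le\ell(u)$. The forms $\ell-\ell'$ are small, and therefore $\ell'(u')\le\ell(u')$. Thus $x^+=\ell$ on the entire cell. The same reasoning applies to $x^-$.

*Computing the forms.* For integer $u$, the vector $x^+(u)$ is integral. Fix a vertex $v$ and an integer $\tau$. Add a vertex $o$, and turn the retreats into edges to $o$, of weight $0$ for Max and $M$ for Min. Give $o$ a single edge, to $v$, of weight $-\tau$. We claim that $x_v^+\ge\tau$ exactly when the value of $o$ is nonnegative.

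If $x_v^+\ge\tau$, put $x_o^+=0$ and let Max use tight edges. Every edge $(i,j)$ played satisfies $w_{ij}\ge x_i^+-x_j^+$. The partial sums are bounded below, so the value is nonnegative.

Conversely, fix a positional strategy of Max securing a nonnegative value from $o$. The reachable subgraph has no negative cycle. Every vertex in it can reach $o$, because $G$ is bipartite and Min can retreat. Let $x_i$ be the shortest distance from $i$ to $o$ in this subgraph. Then $x_v\ge\tau$. Put $x_i=0$ at the remaining Max vertices, and then $x_i=\Gamma_i(x)$ at the remaining Min vertices. This gives $x\le\Gamma(x)$, and so $x_v^+\ge\tau$.

Binary search now finds $x^+(u)$ in polynomial time, and a tight forest gives $\ell$. To find $x^-(u)$, exchange the players, negate $w$, and replace $x$ by $M\mathbf 1-x$. We have a describer of polynomial size. Apply the skew-symmetric form of Theorem 2.1 with $t=M$.

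*Uniqueness.* Suppose $\delta=\max_i(x_i^+-x_i^-)>0$. At a Max vertex attaining $\delta$, choose an edge tight for $x^+$. At a Min vertex attaining $\delta$, choose an edge tight for $x^-$. In neither case is the edge a retreat. By (1), it is tight for both solutions and leads to another vertex attaining $\delta$. Following these edges gives a tight cycle, whose weight is zero. □

**Corollary 6.1** *Fix a turn-based stochastic mean payoff game with rational transition probabilities. The map from real rewards to values has a positive definite formulation, computable in polynomial time.*

**Proof.** Both players have optimal pure positional strategies [18]. For each pair of such strategies, the payoff is a linear form in the rewards with polynomially long rational coefficients. The value is a max–min of these forms. So it is continuous, and linear on cells for some $H$ of polynomial length.

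By [1, Theorem 1.1], for rational rewards in $[0,1]$ and $a$ in unary, the values can be approximated within $2^{-a}$ in polynomial time. An affine rescaling handles arbitrary integer rewards, and continued fractions recover the exact values. Apply Theorem 2.2. □

## 7 Formulations That Games Do Not Generate

A Z-matrix has nonpositive off-diagonal entries. A P-matrix has positive principal minors.

**Proposition 7.1** *There is a game graph with $2k+2$ vertices for which every Z-matrix formulation of the map from weights to values has order at least $(2^k-1)/2$.*

**Proof.** A feasible Z-matrix LCP has a least feasible point, and this point is a solution [7, §3.11]. Restrict the parameter to a line, and call this point $z(\tau)$. By minimality, each $z_i$ is a nonnegative convex function of $\tau$. Its zero set is an interval. For order $r$, at most $2r$ points therefore divide the line into intervals of constant support.

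On such an interval, with support $I$, the function $z$ is affine. To see this, let $\delta\ge0$ be the difference between a chord of $z$ and $z(\tau)$. It is supported on $I$. We have $(A\delta)_i=0$ for $i\in I$ by complementarity, and $(A\delta)_i\le0$ for $i\notin I$ by the Z-property. Hence $z(\tau)-\eta\delta$ is feasible for small $\eta>0$, which forces $\delta=0$. So the represented function has at most $2r$ breakpoints on the line.

Now use the familiar ladder that iterates a tent map. For $j=1,\dots,k$, a Max vertex $a_j$ and a Min vertex $b_j$ each have an edge to $a_{j-1}$ of weight $-2^{k-j}$ and an edge to $b_{j-1}$ of weight $0$. The vertices $a_0$ and $b_0$ have single edges to $a_k$, of weights $\tau$ and $0$.

Let $\alpha_j,\beta_j$ be the optimal totals from $a_j,b_j$ until the next arrival at $a_k$. Then $\alpha_j+\beta_j$ is affine in $\tau$, and
$$\alpha_0-\beta_0=\tau,\qquad \alpha_j-\beta_j=\big|\alpha_{j-1}-\beta_{j-1}-2^{k-j}\big| .$$
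So $\alpha_k$ has a breakpoint at each of $1,\dots,2^k-1$. Every return to $a_k$ takes $k+1$ moves, so the mean payoff value is $\alpha_k/(k+1)$. □

The next result shows that the feedback block (6) is necessary.

**Proposition 7.2** *For $k\ge3$ there is a one-player stochastic game with $2k+2$ states and $O(k)$-bit probabilities for which every formulation of the value map by a triangular P-matrix has size at least $2^k$.*

**Proof.** Take absorbing states $t_0,\dots,t_k$ with rewards $u_0,\dots,u_k$. A chance state $h$ moves to $s_i$ with probability $2^{-i}$, for $i=1,\dots,k$, and to $t_0$ with probability $2^{-k}$. At $s_i$, Max chooses between $h$ and $t_i$. All other rewards are zero.

Let $u_0=0$ and $u_i=\pm1$ for $i\ge1$. It is optimal to move to $t_i$ exactly when $u_i=1$. The value of $h$ is then $j/(j+1)$, where $j=\sum_{u_i=1}2^{k-i}$. Thus every denominator from $1$ to $2^k$ occurs at an integer input.

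Let a triangular P-matrix formulation have size $S$. Let $\delta<2^S$ be the product of all denominators in $A,Q,C$ and of the numerators of the diagonal entries of $A$. Solving the LCP one row at a time shows that $\delta Cz$ is integral for integer $u$. So $\delta$ is a multiple of $\mathrm{lcm}(1,\dots,2^k)$, which is at least $2^{2^k}$ [20]. □

Finally, Theorem 1.1 cannot be made exact in the presence of zero-weight cycles.

**Proposition 7.3** *There is a bipartite game graph with $O(k^2)$ vertices with the following property. Let $A$ be PSD, and suppose that $C\cdot\mathrm{SOL}(A,Q(w,M))$ is nonempty and lies in the convex hull of the solutions of $LCP(G)$ whenever $M>0$ and $M\ge\|w\|$. Then $A$ has order $2^{\Omega(k)}$. For $k\ge2$, no such formulation of any order returns only solutions of $LCP(G)$.*

**Proof.** For $i\le k$, take a Max vertex $p_i$ and a Min vertex $p_i'$ forming a 2-cycle. The edge out of $p_i$ has weight $\tau_i$. For $i<j$, add a Min vertex $r_{ij}$ with edges to $p_i$ and $p_j$. All other weights are zero, and $M=1$.

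At $\tau=0$, the solutions have $x_{p_i}=x_{p_i'}\in[0,1]$ and $x_{r_{ij}}=\min(x_{p_i},x_{p_j})$. Each is a convex combination of $0/1$ solutions, obtained by thresholding. Their convex hull is therefore a copy of the correlation polytope.

Each $0/1$ solution is a limit of unique solutions, as the $\tau_i$ tend to zero with suitable signs. The represented map has a closed graph and convex values. So its value at $\tau=0$ is the whole correlation polytope. By (11), a matrix of order $r$ yields an extended formulation with at most $2r$ inequalities. Such a formulation needs $2^{\Omega(k)}$ inequalities [10]. The last claim holds because the solution set at $\tau=0$ is not convex. □

The same 2-cycle shows that the solution of $LCP(G)$ jumps as $\tau_i$ crosses zero. Hence no P-matrix, of any order, can replace the skew-symmetric matrix in Theorem 1.1.

## 8 Complexity Issues: P-Matrices and Combinatorial Optimization

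Theorem 2.2 shows that reduction to the positive definite case is a complete method for P-matrix LCPs.

**Corollary 8.1** *For any class of rational P-matrices, the following are equivalent.*

1. *LCPs with matrices in the class are solvable in polynomial time.*
2. *From a matrix $A_0$ in the class one can compute, in polynomial time, a positive definite $A$ and matrices $Q,C$ with $\mathrm{SOL}(A_0,q)=C\cdot\mathrm{SOL}(A,Qq)$ for all real $q$.*

**Proof.** The solution map of a P-matrix is continuous [7]. By Cramer's rule it is linear on cells for some $H$ of polynomial length. So 1 implies 2 by Theorem 2.2. The converse is (F3). □

**Corollary 8.2** *Consider nonempty sets $\mathcal X\subseteq\{0,1\}^m$ from a family admitting polynomial-time linear optimization. One can compute in polynomial time a PSD matrix $A$, and $Q,C$, such that for every real $c$ the set $C\cdot\mathrm{SOL}(A,Q(c,1))$ is the smallest box containing the maximizers of $c\cdot x$ over $\mathcal X$. In particular, it consists of the maximizer whenever that is unique.*

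**Proof.** Let $\Phi(c,s)$ be this box multiplied by $|s|$. Maximizers for vectors sufficiently close to $c$ are maximizers for $c$, so $\Phi$ is $1$-regular. For $H=1$, a cell determines the maximizers and the sign of $s$. For integer $c$, the box is found by maximizing the objectives $2c\pm e_i$, where $e_i$ is a unit vector. This gives a describer, and Theorem 2.1 applies. □

This covers maximum-weight matching, although the matching polytope has no linear extended formulation of polynomial size [22].

## 9 Conclusions

1. With auxiliary variables, the LCP of [4] has a compact monotone formulation under its own assumption that no cycle has weight zero. That assumption cannot be dropped, and Z-matrices are exponentially weaker. Our matrix encodes an algorithm for games. A small matrix read directly from the game graph would give a new algorithm, and we do not know one.

2. Theorem 2.1 assumes nonempty bounded values. These assumptions are used in Lemma 5.1 and in (9). It remains open to characterize compact monotone formulations without them, for example for the solution sets of arbitrary sufficient LCPs.

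## References

[1] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[2] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265, 2019.

[3] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[4] H. Björklund, O. Svensson, and S. Vorobyov. Linear complementarity algorithms for mean payoff games. DIMACS Technical Report 2005-05, 2005.

[5] M. Bodirsky, G. Loho, and M. Skomra. Reducing stochastic games to semidefinite program feasibility. arXiv:2411.09646, 2024.

[6] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[7] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

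[8] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

[9] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8, 1979.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[11] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

[12] B. Gärtner and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. In *FCT*, 2005.

[13] T. D. Hansen and R. Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. arXiv:1304.1888, 2013.

[14] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

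[15] M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. In *CiE*, 2008.

[16] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

[17] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

[18] T. M. Liggett and S. A. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review*, 11, 1969.

[19] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

[20] M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 89, 1982.

[21] OpenAI. Preprint on strongly polynomial linear programming and the extremal-price search, 2026. Theorem numbering as cited in [1, 6].

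[22] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

[23] S. Schewe. From parity and payoff games to linear programming. In *MFCS*, 2009.

[24] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[25] Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

[26] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.
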